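# How Much Input Noise Protects Every Polynomial Learner?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much Gaussian noise data contributors must add to their raw examples so that all models trained with polynomial losses of degree $k\ge3$ are jointly differentially private, when the database adds no noise. Take $n$ examples in the unit ball of $\mathbb R^d$ and noise of standard deviation $\sigma$. If $d^{k-1}\le n/\mathrm{polylog}\,n$, the worst-case privacy profile converges to that of the Gaussian mechanism with
$$\mu^2=\frac1n\sum_{j=1}^k\frac{(2/\sigma)^{2j}}{j!}.$$
The least sufficient noise is then of order $n^{-1/(2k)}$, whatever the dimension, and we find its leading constant. Amplification by shuffling requires noise of order $(\log n)^{-1/2}$. The dimension condition is optimal up to the logarithmic factor: once $d^{k-1}\ge k!\,n$, the least sufficient noise rises to the shuffling level.

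## 1 Introduction

In input perturbation, each data contributor randomizes her example once, and the database runs an ordinary optimizer on what it receives. Fukuchi, Tran and Sakuma (2017) proposed this framework for empirical risk minimization (ERM). They observed that the published model is protected by the noise of all $n$ contributors, so each needs to add very little.

Their guarantee concerns one model, trained with one quadratic loss. A perturbed database, however, is likely to be reused. Model users will change the regularizer, the constraint set and the target, and will approximate losses such as the logistic loss beyond second order. The contributors are no longer available to add noise when this happens.

We therefore ask the following question. *If the contributors know only that future losses will have degree at most $k$, how much noise must they add?*

**Table 1.** Gaussian input perturbation for fixed $(\epsilon,\delta)$ and $k\ge3$.

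| Analysis | What is protected | Noise level $\sigma$ | Dimension |
|---|---|---|---|
| Fukuchi et al. (2017) | one quadratic model | $\Theta(n^{-1/2})$ | fixed $d$ shown here |
| Shuffling (Feldman et al., 2021) | all symmetric outputs | $O((\log n)^{-1/2})$ suffices | any $d$ |
| Corollary 1(a) | all degree-$k$ models | $\Theta(n^{-1/(2k)})$, exact constant | $d^{k-1}\le n/\mathrm{polylog}\,n$ |
| Corollary 1(b) | all degree-$k$ models | $\Omega((\log n)^{-1/2})$ is necessary | $d^{k-1}\ge k!\,n$ |

**Related Work.** The analysis of Fukuchi et al. reduces to objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012), which protects a single minimizer. The functional mechanism (Zhang et al., 2012) protects a whole polynomial objective, but the database adds noise to every coefficient. Gaussian randomness is also known to protect second-moment matrices (Sheffet, 2015; Lev et al., 2025), through the explicit Gaussian and Wishart laws available at degree two. Dufraiche et al. (2026) remove the bias of learning from Gaussian-perturbed examples under local privacy.

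To our knowledge, the best previous guarantee for $k\ge3$ treats the models as a post-processing of shuffled reports (Erlingsson et al., 2019; Feldman et al., 2021). It gives the second line of Table 1.

Sums of tensor powers of random vectors are called Wishart tensors. Mikulincer (2020) proved a central limit theorem for them when $n\gg d^{2k-1}$, and De and Kunisky (2026) gave sharper bounds in total variation. We need worst-case means, superpolynomially small error, and sample sizes down to $d^{k-1}$, which is below the number of entries of the tensor. Our proof does not approximate the tensor by a Gaussian.

**Our Contribution.** We determine the privacy profile of the whole family of degree-$k$ models (Theorem 1). This reduces the required noise from inverse logarithmic to inverse polynomial in $n$ (Table 1, line 3). We show that the improvement persists, with no loss in the leading constant, up to a polylogarithmic factor from the dimension at which it becomes impossible (Theorem 2; Table 1, line 4). We also bound the excess empirical risk (Theorem 3).

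The main new step is a coupling in which the other contributors absorb one contributor's noise (Lemma 1). It uses the replica moment calculation from spiked tensor models (Montanari et al., 2015; Perry et al., 2020). The remaining step uses a Föllmer-type drift and the budget-padding idea of fully adaptive composition (Smith and Thakurta, 2022). Theorem 2 is an application of the identifiability theorem of Chiantini et al. (2017). Proofs are in the appendices.

## 2 Problem Definition and Preliminary

Contributor $i$ holds an example $z_i$ in the unit ball of $\mathbb R^d$, with any label included as a coordinate. She sends $\tilde z_i=z_i+\sigma g_i$, where the $g_i$ are independent standard Gaussian vectors and $0<\sigma\le1$. Write $D=(z_i)_{i\le n}$ and $\tilde D=(\tilde z_i)_{i\le n}$.

**Model privacy.** We write $X\approx_{\epsilon,\delta}Y$ if $\Pr(X\in F)\le e^\epsilon\Pr(Y\in F)+\delta$ for all events $F$, and the same holds with $X$ and $Y$ exchanged.

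**Definition 1** (Dwork et al., 2006). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathcal M(D)\approx_{\epsilon,\delta}\mathcal M(D')$ whenever $D$ and $D'$ differ in one example. Its *privacy profile* maps $\epsilon$ to the least such $\delta$.

The profile of the pair $\mathcal N(0,1)$, $\mathcal N(\nu,1)$ is (Balle and Wang, 2018; Dong et al., 2022)
$$G_\nu(\epsilon)=\Phi(\nu/2-\epsilon/\nu)-e^\epsilon\,\Phi(-\nu/2-\epsilon/\nu).$$
We set $G_\nu=0$ for $\nu\le0$.

**Data privacy.** Against the database, a contributor is protected by the Gaussian mechanism with profile $G_{2/\sigma}$. In particular, her report is $(\epsilon_0,\delta_0)$-locally private with
$$\epsilon_0=2/\sigma^2+(2/\sigma)\sqrt{2\log(1/\delta_0)}.\tag{1}$$

**Utility.** Let $J(w;D)=\frac1n\sum_i\ell(w,z_i)$. The excess empirical risk of $w$ is $J(w;D)-\min_{\mathcal W}J(\cdot\,;D)$.

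## 3 Input Perturbation for Polynomial Losses

### 3.1 Polynomial Loss Functions

A loss has *degree $k$* if $\ell(w,z)$ is a polynomial of degree at most $k$ in $z$. Convexity is not required. Every such empirical risk on $\tilde D$ is determined by
$$M_k(\tilde D)=\Big(\sum_{i=1}^n\tilde z_i^{\otimes j}\Big)_{j=1}^k .$$
Conversely, $M_k/n$ is the unconstrained minimizer for the loss $\frac12|w|^2-\langle w,(z^{\otimes j})_{j\le k}\rangle$. Protecting all degree-$k$ models is thus equivalent to protecting $M_k$. Let $\delta_k(\epsilon)$ be the privacy profile of $D\mapsto M_k(\tilde D)$.

### 3.2 Learning Method

We remove the bias with the classical corrected loss (Stefanski, 1989),
$$\check\ell(w,x)=\mathbb E\,\ell(w,x+\mathrm i\sigma g),\qquad g\sim\mathcal N(0,I_d).$$
It is real and again has degree $k$.

**Algorithm 1.**

1. Each contributor sends $\tilde z_i=z_i+\sigma g_i$.
2. The database stores $M_k(\tilde D)$.
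3. For each request $(\ell,\mathcal W)$, it returns a minimizer $w^{in}$ of $\sum_i\check\ell(w,\tilde z_i)$ over $\mathcal W$.

Requests may be adaptive and unlimited in number, since all answers are post-processings of $M_k$.

### 3.3 Privacy of the Learned Models

Define
$$\mu^2=\frac1n\sum_{j=1}^k\frac{(2/\sigma)^{2j}}{j!},\qquad h=\frac{(d+\sigma^{-2})^{k-1}}{n}.$$

**Theorem 1.** *Fix $k\ge3$ and $A\ge1$. There are constants $C_0,c,n_0>0$ with the following property. Put $\rho=h^{1/6}\log^{C_0}n$ and $\eta=e^{-c\log^2n}$. If $n\ge n_0$, $\mu\le A$ and $\rho\le1$, then for all $\epsilon\ge0$,*
$$G_{\mu-\rho}(\epsilon)-\eta\;\le\;\delta_k(\epsilon)\;\le\;G_{\mu+\rho}(\epsilon)+\eta .$$

The lower bound is attained by thresholding the mean of one polynomial, which is a single scalar ERM solution. In the worst case, therefore, all degree-$k$ models together leak no more to leading order than one of them.

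The difficulty in the upper bound is the contributor's own noise. Her summand has norm about $\sigma^kd^{k/2}$, and it can stand out against fluctuations of size $\sigma^k\sqrt n$ when $n<d^k$. An adversary who knew its direction could detect it. The following lemma shows that the direction stays hidden.

**Lemma 1.** *Under the assumptions of Theorem 1, let $\bar M$ be $M_k(\tilde D)$ with each $\tilde z_1^{\otimes j}$ replaced by its expectation. Then $M_k(\tilde D)\approx_{\rho,\eta}\bar M$.*

To prove it, we shift the noise of a batch of other contributors so as to absorb at least half of the unwanted summand. The shift is large, but it is spread over so many possible directions that it cannot be detected. We show that the remainder is equally spread given the shifted batch, so the step can be repeated. After Lemma 1 only a deterministic difference is left, and an adapted drift absorbs it at cost $\mu$.

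The next theorem shows that the dimension condition is necessary.

**Theorem 2.** *If $k\ge3$, $d\ge7$ and $n\le d^{k-1}/k!$, then $M_k(\tilde D)$ almost surely determines the multiset $\{\tilde z_1,\dots,\tilde z_n\}$. Hence $\delta_k$ equals the privacy profile of the shuffled Gaussian mechanism.*

### 3.4 Utility Analysis

**Theorem 3.** *Let $\mathcal W$ be a compact subset of the unit ball of $\mathbb R^p$ with $p\le d$. Let $\ell$ be a polynomial of degree at most $k$ in each of $w$ and $z$. Suppose $\|\nabla_z^j\ell(w,z)\|_{\rm HS}\le\zeta$ for $1\le j\le k$ and $|w|,|z|\le1$. If $d^{k-1}\le n$, then*
$$\mathbb E\,J(w^{in};D)-\min_{\mathcal W}J(\cdot\,;D)\le C_k\,\zeta\,\sigma\sqrt{d/n}.$$
*No learner that sees only $\tilde D$ improves this order, even for a linear loss.*

### 3.5 Balancing Degree, Dimension and Noise

Fix $k\ge3$, $\epsilon>0$ and $A\ge1$, and let $n^{-A}\le\delta\le1/2$. Define $\mu_*$ by $G_{\mu_*}(\epsilon)=\delta$. Let $\sigma^*$ be the infimum of the noise levels with $\delta_k(\epsilon)\le\delta$.

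**Corollary 1.** *There is a constant $C$ such that, as $n\to\infty$:*

*(a) if $d^{k-1}\le n/\log^Cn$, then $\sigma^*=(2+o(1))\,(k!\,n\mu_*^2)^{-1/(2k)}$;*

*(b) if $d^{k-1}\ge k!\,n$, then $(1-o(1))\sqrt{2/\log n}\le\sigma^*\le C/\sqrt{\log n}$.*

For cubic losses and fixed $\delta$, the least noise is of order $n^{-1/6}$ until $d$ nearly reaches $\sqrt n$. It then rises to $(\log n)^{-1/2}$.

In regime (a), with fixed $\delta$ and $\delta_0$, each model has excess risk $O(\zeta\sqrt d\,n^{-1/2-1/(2k)})$, and (1) gives $\epsilon_0=\Theta(n^{1/k})$. This risk is polynomially smaller than $\sqrt{d/n}$. It is larger than the $O(1/n)$ risk that a curator achieves for one convex model.

## 4 Conclusion

The degree of the losses determines how much input noise is needed, with a constant that does not depend on the dimension. This holds until $n$ is about $d^{k-1}$. Beyond that point, aggregation protects the contributors exactly as much as anonymity does.

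We have not resolved the polylogarithmic window between the two regimes, and the exponent $1/6$ in Theorem 1 is not optimized. The recovery in Theorem 2 is information-theoretic, so efficient adversaries may face a different threshold.

## A Notation

We rescale the data and put
$$R=1/\sigma,\quad a_i=Rz_i,\quad Z_i=a_i+g_i,\quad b=d+R^2,\quad L=\log^2n,\quad\theta=h^{1/6}.$$
Thus $|a_i|\le R$ and $h=b^{k-1}/n$. Tensors carry the Hilbert–Schmidt norm and linear maps the operator norm. We write $\|\cdot\|_p$ for the $L^p$ norm.

Constants $C,c$ depend only on $k$ and $A$, and $n$ is large. We use the following conventions.

- $x\lesssim y$ means $x\le y\log^Cn$.
- $x\ll y$ means $x\lesssim h^cy$. We choose $C_0$ last, so such a ratio $x/y$ is smaller than any inverse power of $\log n$ that we need.
- An event holds *typically* if it fails with probability at most $e^{-cL}$. Polynomially many such events typically hold together.
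- $X\approx Y$ means $X\approx_{\epsilon,\delta}Y$ with $\epsilon\lesssim h^{1/6}$ and $\delta\le e^{-cL}$.

The assumption $\mu\le A$ gives $R^{2k}\le Cn$. Hence
$$R^{2k-2}\sqrt d+b^{k-1}\le C\sqrt n\,b^{(k-1)/2}+hn\le Cn\sqrt h.\tag{2}$$

**Hermite tensors.** Let $\psi_j(y)=\mathbb E(y+\mathrm ig)^{\otimes j}/\sqrt{j!}$. For symmetric tensors $T,T'$,
$$\mathbb E\langle T,\psi_j(g)\rangle\langle T',\psi_{j'}(g)\rangle=\langle T,T'\rangle\mathbf 1_{j=j'}.$$
The definition also gives
$$\mathbb E\psi_j(v+g)=\frac{v^{\otimes j}}{\sqrt{j!}},\qquad \partial_v\psi_j=\sqrt j\,\mathrm{Sym}(v\otimes\psi_{j-1}),\qquad \|\psi_j(y)\|^2\le C(d+|y|^2)^j\quad(j\le k).$$
For a polynomial $P$ and $\hat P(a)=\mathbb EP(a+g)$,
$$P(a+y)=\sum_{j\ge0}\frac{\langle\nabla^j\hat P(a),\psi_j(y)\rangle}{\sqrt{j!}},\qquad \mathbb E\|\nabla^jP(a+g)\|^2=\sum_{l\ge0}\frac{\|\nabla^{j+l}\hat P(a)\|^2}{l!}.\tag{3}$$

**Hypercontractivity** (Janson, 1997). If $F$ is Hilbert-valued and lies in the Wiener chaoses of order at most $j$, then $\|F\|_p\le p^{j/2}\|F\|_2$ for $p\ge2$. For bounded $j$, taking $p=L$ shows that typically $\|F\|\lesssim\|F\|_2$.

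**Matrix concentration.** Let $F_i$ be at most $n$ independent positive semidefinite operators in dimension at most $n^C$. Suppose $\mathbb E\|F_i\|^p\le(Cp^kb^{k-1})^p$ for all $p\ge1$, and $\|\sum\mathbb EF_i\|\le Cn_1$, where $b^{k-1}\ll n_1$. Then typically
$$\Big\|\sum_i(F_i-\mathbb EF_i)\Big\|\lesssim\sqrt{n_1b^{k-1}}\ll n_1.\tag{4}$$
Indeed, truncating at a level $\lesssim b^{k-1}$ typically changes nothing, and it changes the means by at most $e^{-cL}$. The matrix Bernstein inequality (Tropp, 2012) then applies with variance $\lesssim n_1b^{k-1}$.

## B Proof of Lemma 1

### B.1 The feature space

Fix a set $I\subset\{2,\dots,n\}$ of size $\lceil\theta n\rceil$. Let $V$ be the space of polynomials of degree at most $k$ that vanish at $0$, with inner product
$$\langle P,Q\rangle=\frac1{|I|}\sum_{i\in I}\mathbb E[\nabla P(Z_i)\cdot\nabla Q(Z_i)].$$
Define $H(x)\in V$ by $\langle H(x),P\rangle=P(x)$, and put $S_B=\sum_{i\in B}H(Z_i)$. The full sum $S(D)=\sum_{i\le n}H(Z_i)$ is an invertible linear function of $M_k$.

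For $|a|\le R$ and $j\ge1$, Taylor expansion of $\hat P$ at $a_i$ and (3) give
$$\|\nabla^j\hat P(a)\|^2\le CR^{2(k-j)}\,\mathbb E|\nabla P(Z_i)|^2.$$
Averaging over $i\in I$ and dualizing yields
$$H(a+y)=\hat H(a)+\sum_{j=1}^kT_{a,j}\psi_j(y),\qquad\|T_{a,j}\|\le CR^{k-j},\tag{5}$$
where $T_{a,j}^*P=\nabla^j\hat P(a)/\sqrt{j!}$. Consequently the derivative $H^{(j)}(x):(\mathbb R^d)^{\otimes j}\to V$ satisfies
$$\|H^{(j)}(a+y)\|\le C(b+|y|^2)^{(k-j)/2},\qquad1\le j\le k.\tag{6}$$

Put $\Gamma_i=\mathbb E[H^{(1)}(Z_i)H^{(1)}(Z_i)^*]=\sum_jjT_{a_i,j}T_{a_i,j}^*$. By construction, $\sum_{i\in I}\Gamma_i=|I|\,\mathrm{Id}$. Since $T_{a,j}$ has rank at most $d^j$, (2) gives
$$\|\Gamma_i\|\le Cb^{k-1},\qquad\|\Gamma_i\|_{\rm HS}\le C\sum_{j=1}^kR^{2(k-j)}d^{j/2}\le Cn\sqrt h.\tag{7}$$

Let $m=\lceil2L\rceil$ and $n_1=|I|/(m+1)$. Then $\theta n\lesssim n_1$, so $b^{k-1}\ll n_1$. Applying (4) to a uniformly random assignment shows that some partition $I=B_0\cup\dots\cup B_m$ satisfies
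$$\Big\|\sum_{i\in B_l}\Gamma_i-n_1\mathrm{Id}\Big\|\ll n_1\quad\text{for every }l.\tag{8}$$
We fix this partition.

### B.2 A measure of spread

For a bounded random vector $U$ with an independent copy $U^\circ$, define
$$N(U)=\sup_{r\ge2\text{ even}}r^{-1/2}\|\mathbb EU^{\otimes r}\|^{1/r}=\sup_{r\ge2\text{ even}}\big(r^{-1}\|\langle U,U^\circ\rangle\|_r\big)^{1/2}.$$
The two expressions agree because $\|\mathbb EU^{\otimes r}\|^2=\mathbb E\langle U,U^\circ\rangle^r$.

**Lemma 2.**

*(a) $N(U)\le\sup\|U\|$. Also $N(KU)\le\|K\|N(U)$ for linear $K$, and $N(U\mathbf 1_{\mathcal A})\le N(U)$ for any event $\mathcal A$.*

*(b) $N(U+W)\le N(U)+N(W)$, for any dependence between $U$ and $W$.*

*(c) $\|\mathbb EU^{\otimes r}\|\le(3N(U))^r\sqrt{r!}$ for all $r\ge1$.*

*(d) Let $\xi=(\xi_i)_i$ have blocks with $|\xi_i|\le\beta\le1$, and let $N(\xi)\le t\le\beta$. Then $N((\xi_i^{\otimes j})_i)\le C\beta t$ for all $j\ge2$.*

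*Proof.* Part (a) follows from the two expressions for $N$.

For (b), expand $(U+W)^{\otimes r}$. By Hölder's inequality, each term with $j$ factors $U$ satisfies
$$\|\mathbb E\,U^{\otimes j}\otimes W^{\otimes(r-j)}\|^2=\mathbb E\langle U,U^\circ\rangle^j\langle W,W^\circ\rangle^{r-j}\le r^rN(U)^{2j}N(W)^{2(r-j)}.$$
Take square roots and sum.

For (c), comparison with the next even moment gives $\|\langle U,U^\circ\rangle\|_r\le2rN(U)^2$. Then use $r^r\le e^rr!$.

For (d), put $x_i=\xi_i\cdot\xi_i^\circ$. Changing the signs of blocks is an orthogonal map. So for any signs $\varsigma_i$, (c) gives
$$\Big|\mathbb E\Big(\sum_i\varsigma_ix_i\Big)^r\Big|\le\|\mathbb E\xi^{\otimes r}\|^2\le(9t^2)^rr!.$$
Summing the exponential series and averaging over the signs, we obtain $\mathbb E\prod_i\cosh(x_i/(18t^2))\le2$.

Now $\log\cosh y\ge y^2/(4Y)$ whenever $|y|\le Y$ and $Y\ge1$. Taking $Y=\beta^2/t^2$ gives
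$$\mathbb E\exp\Big(\frac{c}{\beta^2t^2}\sum_ix_i^2\Big)\le2.$$
Hence $\|\sum x_i^2\|_r\le Cr\beta^2t^2$. The inner product of two copies of $(\xi_i^{\otimes j})_i$ is $\sum x_i^j$, whose absolute value is at most $\sum x_i^2$. ∎

**Lemma 3.** *Let $N(U)\le s$ and $\|K\|s\le t\le1/(60\sqrt L)$. Let $Y=\gamma+KU$, where $\gamma$ is an independent standard Gaussian vector. Then $Y\approx_{C\sqrt Lt,\,Ce^{-L/2}}\gamma$. Moreover, typically the conditional law of $U$ satisfies $N(U\mid Y)\le30s$.*

*Proof.* Put
$$F_r(y)=\mathbb E_U\big[e^{\langle KU,y\rangle-|KU|^2/2}\,U^{\otimes r}\big].$$
Then $F_0$ is the density of $Y$ with respect to $\gamma$, and $\mathbb E[U^{\otimes r}\mid Y=y]=F_r(y)/F_0(y)$.

We have $e^{\langle v,y\rangle-|v|^2/2}=\sum_j\langle v^{\otimes j},\psi_j(y)\rangle/\sqrt{j!}$. By Lemma 2(c), the $j$th chaos of $F_r(\gamma)$ therefore has $L^2$ norm at most
$$\|K\|^j\,\|\mathbb EU^{\otimes(j+r)}\|/\sqrt{j!}\le(5t)^j(5s)^r\sqrt{r!}.$$
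Hypercontractivity gives $\|F_0-1\|_L\le10\sqrt Lt$ and $\|F_r\|_L\le2(5s)^r\sqrt{r!}$.

By Markov's inequality, outside a set of Gaussian measure $3e^{-L}$,
$$|F_0-1|\le10e\sqrt Lt\le\tfrac12,\qquad\|F_r\|\le2(5es)^r\sqrt{r!}\quad\text{for all }r\ge1.$$
Since $\|F_0\|_2\le2$, this set has probability at most $Ce^{-L/2}$ under the law of $Y$. Both claims follow. ∎

### B.3 Absorption

**Lemma 4.** *Let $U\in V$ be independent of $(Z_i)_{i\in I}$. Suppose $\|U\|\le u_0\lesssim b^{k/2}$ and $N(U)\le s\lesssim h^{1/4}\sqrt n$. Then $U+S_I\approx S_I$.*

*Proof.* Note that $s/\sqrt{n_1}\lesssim h^{1/6}$. Steps 1–4 treat one batch $B=B_l$.

*Step 1: regularity of the batch.* Let $\lambda>0$ be a small constant, chosen in Step 4. Constants $C$ in Steps 1 and 4 do not depend on $\lambda$. Split the noise into independent parts,
$$Z_i=a_i+\sqrt{1-\lambda^2}\,g_i'+\lambda g_i''.$$
For $x=(x_i)_{i\in B}$, let $\Lambda_j(x)$ be the linear map $(T_i)_{i\in B}\mapsto\sum_iH^{(j)}(x_i)T_i$. Let $\bar\Lambda=\mathbb E[\Lambda_1(Z)\mid g']$, with blocks $\Psi_i=\mathbb E[H^{(1)}(Z_i)\mid g_i']$.

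Call $(g',x)$ *regular* if $\max_i|x_i-a_i|^2\le5Ld$ and
$$\|\Lambda_j(x)\|\le C\sqrt{n_1}\quad(j\le k),\qquad\|\Lambda_1(x)\Lambda_1(x)^*-n_1\mathrm{Id}\|\le\lambda n_1,\qquad\|\Lambda_1(x)-\bar\Lambda\|\le C\lambda\sqrt{n_1}.$$

The pair $(g',Z)$ is typically regular. To see this, apply (4), with (6) and (8), to $\Lambda_j\Lambda_j^*$ and to $(\Lambda_1-\bar\Lambda)(\Lambda_1-\bar\Lambda)^*$. By (3), the summands of the first have means $\preceq C\Gamma_i$. Those of the second have means $\preceq C\lambda^2\Gamma_i$, since the Gaussian Poincaré inequality gives
$$\mathbb E|\nabla P(Z_i)-\Psi_i^*P|^2\le\lambda^2\,\mathbb E\|\nabla^2P(Z_i)\|^2.$$
For a regular pair and small $\lambda$,
$$\|\bar\Lambda\|\le2\sqrt{n_1},\qquad\|\mathrm{Id}-\Lambda_1(x)\bar\Lambda^*/n_1\|\le C\lambda.\tag{9}$$

*Step 2: the shift.* Let $\xi=\bar\Lambda^*U/n_1$ if $\|\bar\Lambda\|\le2\sqrt{n_1}$, and $\xi=0$ otherwise. Put $X=Z+\xi$.

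Given $g'$, observing $X$ is equivalent to observing $g''+\xi/\lambda$. Lemma 3 applies with $t=2s/(\lambda\sqrt{n_1})$ and gives $(g',X)\approx(g',Z)$. So typically $(g',X)$ is regular and $N(U\mid g',X)\le30s$.

*Step 3: each example moves little.* Given $U$, the vector $\Psi_i^*U$ is a polynomial in $g_i'$ with second moment at most $\langle U,\Gamma_iU\rangle$. Moreover,
$$\mathbb E\langle U,\Gamma_iU\rangle^r=\langle\Gamma_i^{\otimes r},\mathbb EU^{\otimes2r}\rangle\le(2rs^2\|\Gamma_i\|_{\rm HS})^r.$$
Taking $r=\lceil L\rceil$ and using (7), typically
$$\max_i|\xi_i|^2\lesssim s^2n\sqrt h/n_1^2\lesssim h^{2/3}.$$
In particular, typically $\max_i|\xi_i|\le\lambda$.

*Step 4: the remainder.* Let $\mathcal A$ be the typical event that $(g',X)$ is regular, $N(U\mid g',X)\le30s$, and $\max_i|\xi_i|\le\lambda$. Define
$$U^+=\mathbf 1_{\mathcal A}\Big[\Big(\mathrm{Id}-\frac{\Lambda_1(X)\bar\Lambda^*}{n_1}\Big)U+\sum_{j=2}^k\frac{(-1)^j}{j!}\Lambda_j(X)(\xi_i^{\otimes j})_i\Big].$$
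On $\mathcal A$, the Taylor expansion of $H(X_i-\xi_i)$ gives
$$U+S_B=\sum_{i\in B}H(X_i)+U^+.\tag{10}$$

By (9), the first term of $U^+$ has norm at most $C\lambda\|U\|$. By (6), the other terms have norm
$$\lesssim b^{(k-2)/2}|\xi|^2\le4b^{(k-2)/2}\|U\|^2/n_1\lesssim(b^{k-1}/n_1)\|U\|\ll\|U\|.$$

Now condition on $(g',X)$, which fixes all the operators. Lemma 2(a) gives
$$N(\xi\mathbf 1_{\mathcal A}\mid g',X)\le60s/\sqrt{n_1}\le\lambda.$$
Parts (b) and (d) of Lemma 2, with $\beta=\lambda$, then give
$$N(U^+\mid g',X)\le C\lambda s+C\sqrt{n_1}\cdot\lambda s/\sqrt{n_1}\le C\lambda s.$$
We can therefore fix $\lambda$ so that, always,
$$\|U^+\|\le\|U\|/2,\qquad N(U^+\mid g',X)\le s.\tag{11}$$

*Step 5: very small shifts.* We claim that for deterministic $u$, the total variation distance between $u+S_{B_0}$ and $S_{B_0}$ is at most $n^C\|u\|+e^{-cL}$.

Use the batch $B_0$, and let $\chi_0$ be a smooth cutoff from $1$ on $[0,1]$ to $0$ on $[2,\infty]$. Put
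$$\chi(x)=\chi_0\big(n^{-C}\operatorname{tr}(\Lambda_1\Lambda_1^*)^{-1}\big)\,\chi_0\big(n^{-C}|x-a|^2\big),\qquad v(x)=\chi\,\Lambda_1^*(\Lambda_1\Lambda_1^*)^{-1}u.$$
By Step 1, typically $\chi(Z)=1$. The field $v$ is smooth and compactly supported, and $\Lambda_1v=\chi u$. By (6), $v$ and its first derivatives are at most $n^{C'}\|u\|$.

For smooth $0\le\varphi\le1$, Gaussian integration by parts gives
$$\frac d{dt}\,\mathbb E[\chi(Z)\varphi(S_{B_0}+tu)]=\mathbb E\big[\varphi(S_{B_0}+tu)\,\big((Z-a)\cdot v(Z)-\operatorname{div}v(Z)\big)\big].$$
The right side is at most $n^{C''}\|u\|$ in absolute value. Integrating over $t\in[0,1]$ proves the claim.

*Step 6: induction.* We show that $U+S_{B_0\cup\dots\cup B_l}\approx S_{B_0\cup\dots\cup B_l}$ for every $U$ independent of these batches with $\|U\|\le2^{l-m}u_0$ and $N(U)\le s$.

For $l=0$, condition on $U$ and use Step 5. For $l\ge1$, apply (10) with $B=B_l$. By (11), the induction hypothesis applies to $U^+$ conditionally on $(g',X)$, and so it removes $U^+$. Step 2 then replaces $X$ by $Z$.

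Each level adds at most $\epsilon_1\lesssim h^{1/6}$ to the first parameter. Since $m\epsilon_1\le1$, the additive errors total at most $Cme^{-cL}$. The case $l=m$ is the lemma. ∎

### B.4 Proof of Lemma 1

For $|a|\le R$ and a fresh Gaussian $g$, put
$$\mathcal A=\{|g|^2\le5Ld\},\qquad U=(H(a+g)-\hat H(a))\mathbf 1_{\mathcal A}.$$
The event $\mathcal A$ is typical, and $\|U\|\lesssim b^{k/2}$ by (5).

Mehler's formula states that, for complex $|t|<1$,
$$\sum_jt^j\langle\psi_j(x),\psi_j(y)\rangle=(1-t^2)^{-d/2}\exp\frac{2t\,x\cdot y-t^2(|x|^2+|y|^2)}{2(1-t^2)}.$$
Put $w=|x\cdot y|+\sqrt{d+|x|^2+|y|^2}$. The right side is bounded by an absolute constant on $|t|=1/(2w)$. Cauchy's estimate therefore gives $|\langle\psi_j(x),\psi_j(y)\rangle|\le Cw^j$ for $j\le k$.

Take $x=g$ and $y=g^\circ$, restricted to $\mathcal A\cap\mathcal A^\circ$. There $w\lesssim d$, and $\|w\|_r\lesssim\sqrt{rd}$ uniformly in $r$. Hence $N(\psi_1(g)\mathbf 1_{\mathcal A})^2\lesssim\sqrt d$. For $j\ge2$, the bound $w^j\lesssim d^{j-2}w^2$ gives $N(\psi_j(g)\mathbf 1_{\mathcal A})^2\lesssim d^{j-1}$.

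By (5), Lemma 2 and (2),
$$N(U)^2\lesssim R^{2k-2}\sqrt d+b^{k-1}\le Cn\sqrt h.$$
Lemma 4 now yields
$$H(a+g)+S_I\approx\hat H(a)+S_I.\tag{12}$$
Adding the independent terms of the remaining contributors proves Lemma 1. ∎

## C Proof of Theorem 1

We first record the geometric fact behind the constant in $\mu$.

**Lemma 5.** *If $0,x,y$ lie in a ball of radius $R$, then $\|x^{\otimes j}-y^{\otimes j}\|\le(2R)^j$.*

*Proof.* If $x\cdot y\le0$, the squared norm is at most
$$(|x|^2+|y|^2+2|x\cdot y|)^j=|x-y|^{2j}.$$

Otherwise, $0$ lies on the boundary of the smallest ball containing the three points. If it did not, that ball would have diameter $[x,y]$, forcing $x\cdot y<0$. Let $p$ be the antipode of $0$, so $|p|\le2R$.

Then $|x|^2\le x\cdot p$, and so $\|x^{\otimes j}\|^2\le\langle x^{\otimes j},p^{\otimes j}\rangle$. This places $x^{\otimes j}$ in the ball with diameter $[0,p^{\otimes j}]$. The same holds for $y^{\otimes j}$. ∎

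### C.1 Upper bound

Let $D$ and $D'$ have rescaled first examples $a_1$ and $a_1'$, and agree elsewhere. Let $I^*=\{2,\dots,n\}\setminus I$ and $n^*=|I^*|$, so that $n/n^*\le1+2\theta$. Put $u=\hat H(a_1)-\hat H(a_1')$.

*Step 1: sharing the difference.* For $i\in I^*$, define
$$f_i(y)=\frac1{n^*}\sum_{j=1}^k\frac{\langle(a_1-a_i)^{\otimes j}-(a_1'-a_i)^{\otimes j},\psi_j(y)\rangle}{\sqrt{j!}}.$$
Expanding at $a_i$ by (5), and using Lemma 5, we get
$$\mathbb E[f_i(g)H(a_i+g)]=u/n^*,\qquad\mathbb Ef_i(g)^2\le n\mu^2/(n^*)^2.$$

Under a measure $\mathbb P$, let $Y_i$, $i\in I^*$, be independent Brownian motions in $\mathbb R^d$ on $[0,1]$. Put
$$X_i=a_i+Y_i(1),\qquad\phi_i(t)=\mathbb E[\nabla f_i(Y_i(1))\mid Y_i(t)],$$
$$\xi_i=\int_0^1\phi_i\,dt,\qquad\mathcal E=\sum_i\int_0^1|\phi_i|^2dt.$$
Itô's formula gives $f_i(Y_i(1))=\int\phi_i\cdot dY_i$, and the analogous representation of $H(X_i)$. By the Itô isometry,
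$$\mathbb E\,\mathcal E\le(1+2\theta)\mu^2,\qquad\mathbb E[H^{(1)}(X_i)\xi_i]=u/n^*.$$

Both $\mathcal E$ and $\sum_iH^{(1)}(X_i)\xi_i$ are sums of independent terms in chaoses of order at most $2k$. By hypercontractivity and (6), their variances are at most $C\mu^4/n$ and $Cb^{k-1}\mu^2$. Since $\theta\ge n^{-1/6}$, typically
$$\mathcal E<\nu^2:=(1+4\theta)\mu^2,\qquad\Big\|u-\sum_iH^{(1)}(X_i)\xi_i\Big\|\lesssim b^{(k-1)/2}.$$
On this event $\sum|\xi_i|^2\le\mathcal E\le C$. By (6), the higher Taylor terms of $\sum_iH(X_i-\xi_i)$ are therefore typically $\lesssim b^{(k-2)/2}$. Thus typically
$$W:=u+\sum_{i\in I^*}[H(X_i-\xi_i)-H(X_i)]\quad\text{satisfies}\quad\|W\|\lesssim b^{(k-1)/2}=\sqrt{hn}.\tag{13}$$

*Step 2: a Gaussian change of measure.* Let $\tau\le1$ be the first time that $\sum_i\int_0^t|\phi_i|^2$ reaches $\nu^2$, with $\tau=1$ if it never does. With an independent $g_0\sim\mathcal N(0,1)$, put
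$$\Xi=\sum_i\int_0^\tau\phi_i\cdot dY_i+\sqrt{\nu^2-\min(\mathcal E,\nu^2)}\;g_0.$$
Integrating out $g_0$ and using Novikov's condition gives $\mathbb Ee^{t\Xi}=e^{t^2\nu^2/2}$. So $\Xi\sim\mathcal N(0,\nu^2)$.

Define $d\mathbb Q=e^{\Xi-\nu^2/2}d\mathbb P$ and $\Phi_\nu(p)=\Phi(\Phi^{-1}(p)+\nu)$. The Neyman–Pearson lemma and the Cauchy–Schwarz inequality give, for every event $F$,
$$\mathbb Q(F)\le\Phi_\nu(\mathbb P(F))\le e^{\nu^2/2}\sqrt{\mathbb P(F)}.\tag{14}$$
In particular, $\tau=1$ and (13) are also typical under $\mathbb Q$.

By Girsanov's theorem, the processes $Y_i(t)-\int_0^{t\wedge\tau}\phi_i$ are independent Brownian motions under $\mathbb Q$. So under $\mathbb Q$, the vector $\sum H(X_i)+W$ is within total variation $e^{-cL}$ of $u+S_{I^*}$.

*Step 3: comparison.* With $S_I$ independent of the above, put
$$\tilde S=\hat H(a_1')+\sum_{i\in I^*}H(X_i)+S_I.$$
By (12), $S(D')\approx\tilde S$ under $\mathbb P$. By (12) and Step 2, $S(D)\approx\tilde S+W$ under $\mathbb Q$.

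Given the paths, $W$ is deterministic, so $N(W)\le\|W\|$. On the event (13), Lemma 4 removes $W$. Hence $S(D)\approx\tilde S$ under $\mathbb Q$. Let $(\rho_1,\eta_1)$ be parameters valid for both comparisons, with $\rho_1\le1$.

The relation $\approx_{\rho_1,\eta_1}$ bounds one probability in terms of the other, $q$, by
$$\min\{e^{\rho_1}q,\,1-e^{-\rho_1}(1-q)\}+\eta_1\le\Phi_{2\rho_1}(q)+\eta_1.$$
By concavity, it is enough to check this inequality at the corner $q=1/(1+e^{\rho_1})$. There it reads $e^{\rho_1}/(1+e^{\rho_1})\le\Phi(\rho_1)$, which holds because $\frac12+\frac{\rho_1}4$ lies between the two sides.

The maps $\Phi_\nu$ are increasing and subadditive, and $\Phi_\nu\circ\Phi_{\nu'}=\Phi_{\nu+\nu'}$. With (14), we get
$$\Pr(S(D)\in F)\le\Phi_{\nu+4\rho_1}\big(\Pr(S(D')\in F)\big)+C\sqrt{\eta_1}.$$
Finally, $\sup_p(\Phi_\nu(p)-e^\epsilon p)=G_\nu(\epsilon)$, and $\nu+4\rho_1\le\mu+\rho$ for large $C_0$. This proves the upper bound. ∎

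### C.2 Lower bound

We begin with arbitrary $d$ and $\sigma\le1$. Let every example of $D'$ be $-e_1$, and let $D$ change the first example to $e_1$. Using one-dimensional Hermite polynomials, put
$$P(x)=\sum_{j=1}^k\frac{(2R)^j}{\sqrt{j!}}\,\psi_j(x\cdot e_1+R),\qquad\Pi=\frac1{n\mu}\sum_iP(Z_i).$$
The statistic $\Pi$ is a function of $M_k$.

Each summand whose example is $-e_1$ has mean $0$ and variance $1/n$, and is typically $\lesssim n^{-1/2}$ in absolute value. Under $D$, the first summand has mean $\mu$ and standard deviation at most $CR^{2k-1}/(n\mu)\le C\mu\sigma$. It is therefore typically at least $\mu(1-\sigma\log^Cn)$.

We use the following theorem of Zaitsev (1987). Let $W$ be a sum of independent centered variables bounded by $\beta$, and let $W'$ be centered Gaussian with the same variance. Then for all $t$ and all $v>0$,
$$\Pr(W>t)\le\Pr(W'>t-v)+Ce^{-cv/\beta},$$
and the same holds with $W$ and $W'$ exchanged.

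Apply it to the summands $i\ge2$, truncated at a level $\beta\lesssim n^{-1/2}$ and recentered, with $v=L\beta$. Their total variance is $1-O(1/n)$. Put
$$\mu'=\mu(1-\sigma\log^Cn)-n^{-1/2}\log^Cn.$$
For every $t$, we obtain a threshold that $\Pi$ exceeds with probability at most $\Phi(-t)+e^{-cL}$ under $D'$, and at least $\Phi(\mu'-t)-e^{-cL}$ under $D$. Optimizing over $t$ gives
$$\delta_k(\epsilon)\ge G_{\mu'}(\epsilon)-(1+e^\epsilon)e^{-cL}.\tag{15}$$

Under the assumptions of Theorem 1, $\mu\sigma+n^{-1/2}\le C\sqrt h$, so $\mu'\ge\mu-\rho$. This proves the lower bound for $\epsilon\le cL/2$. For larger $\epsilon$ it is trivial, because $G_{\mu-\rho}(\epsilon)\le e^{A^2-\epsilon}$. ∎

## D Proof of Theorem 2

Chiantini et al. (2017, Theorem 1.1) prove the following. For $k\ge3$ and $n<\binom{d+k-1}{k}/d$, a general sum of $n$ $k$th powers of vectors in $\mathbb C^d$ has a unique such decomposition, up to order and $k$th roots of unity. The three exceptions all have $d\le6$.

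Our assumption implies $n<\binom{d+k-1}{k}/d$. The non-general tuples lie in a proper algebraic subset of $\mathbb C^{dn}$, whose real points have Lebesgue measure zero. Since $\tilde D$ has a density, $\sum\tilde z_i^{\otimes k}$ almost surely determines the $\tilde z_i$ up to order and signs.

Almost surely no nonempty subfamily of the $\tilde z_i$ sums to zero, so $\sum\tilde z_i$ determines the signs. Conversely, the multiset determines $M_k$. ∎

## E Proof of Theorem 3

By Taylor expansion,
$$Y_i:=\check\ell(w,\tilde z_i)-\ell(w,z_i)=\sum_{j=1}^k\frac{\sigma^j}{\sqrt{j!}}\langle\nabla^j_z\ell(w,z_i),\psi_j(g_i)\rangle.$$
Put $F_w=\sum_iY_i$. The excess risk is at most $\frac2n\sup_{|w|\le1}|F_w|$.

For locally Lipschitz functions of a standard Gaussian vector, $\|F-\mathbb EF\|_r\le C\sqrt r\,\||\nabla F|\|_r$ (Pisier, 1986). Apply this to $F_w$ and then to $|\nabla F_w|$, differentiating in the noise. The Hessian of $F_w$ is block diagonal, so
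$$\|F_w\|_r\le C\sqrt r\,\||\nabla F_w|\|_2+Cr\,\big\|\max_i\|\nabla^2Y_i\|\big\|_r\le C\zeta\sigma\big(\sqrt{rn}+r(r+\log n)^{(k-2)/2}\big).$$
The last step uses hypercontractivity at exponent $r+\log n$. For $r=d+1$ and $d^{k-1}\le n$, the bound is at most $C\zeta\sigma\sqrt{dn}$.

A polynomial of degree $k$ bounded by $1$ on the unit ball has gradient at most $k^2$ there (Kellogg, 1928). Hence $\sup|F_w|$ is at most twice the maximum over a $1/(2k^2)$-net of size at most $(1+4k^2)^d$. The $r$th root of this size is bounded, which proves the upper bound.

For optimality, take $\ell(w,z)=-w\cdot z$ on the unit ball. Let all examples equal one uniformly random $z\in\{\pm\sigma/\sqrt n\}^d$. Any learner satisfies
$$\mathbb E[w\cdot z]\le\mathbb E\,|\mathbb E[z\mid\tilde D]|\le\kappa|z|,\qquad\kappa^2=\mathbb E\tanh^2(1+g_0)<1.$$
Its expected excess risk is therefore at least $(1-\kappa)\sigma\sqrt{d/n}$. ∎

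## F Proof of Corollary 1

Here constants may also depend on $\epsilon$. From $n^{-A}\le\delta\le1/2$ we get $c/\sqrt{\log n}\le\mu_*\le C$.

We have $\partial_\nu G_\nu(\epsilon)=\Phi'(\nu/2-\epsilon/\nu)$, which is at least $n^{-C}$ for $\nu\in[\mu_*/2,2\mu_*]$. For fixed $\alpha\in(0,1/2)$, it follows that $G_{(1\pm\alpha)\mu_*}(\epsilon)$ differs from $\delta$ by much more than $\eta$.

(a) Put $\sigma_0=2(k!\,n\mu_*^2)^{-1/(2k)}$. At $\sigma=(1+\alpha)\sigma_0$,
$$\mu=(1+o(1))(1+\alpha)^{-k}\mu_*,\qquad h\le C(d^{k-1}/n+n^{-1/k}).$$
If the exponent in the dimension condition is large enough, then $\rho=o(\mu_*)$ and $\mu+\rho\le(1-\alpha)\mu_*$. Theorem 1 gives $\delta_k(\epsilon)\le\delta$.

For every $\sigma\le(1-\alpha)\sigma_0$, we have $\mu'\ge(1+\alpha)\mu_*$ for large $n$, so (15) gives $\delta_k(\epsilon)>\delta$. Now let $\alpha\to0$.

(b) By Theorem 2, the adversary knows the multiset of reports. Use the databases of Section C.2, and test whether some report has first coordinate above $1-\sigma\log\log n$.

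Under $D$, this event has probability tending to $1$. Under $D'$, its probability is at most $n\Phi(\log\log n-2/\sigma)$. This tends to $0$ uniformly over $\sigma\le(1-\alpha)\sqrt{2/\log n}$, which proves the lower bound.

For the upper bound we use Feldman et al. (2021). They show that, if $\epsilon_0\le\log(n/(16\log(2/\delta')))$, shuffling $n$ reports that are $(\epsilon_0,\delta_0)$-locally private is $(\epsilon',\delta'+O(e^{\epsilon'}n\delta_0))$-private with
$$\epsilon'=O\Big(\sqrt{e^{\epsilon_0}\log(4/\delta')/n}\Big).$$
Take $\delta'=\delta/2$, $\delta_0=n^{-A-2}$ and $\sigma=C/\sqrt{\log n}$. For large $C$, (1) gives $\epsilon_0\le\frac12\log n$. Then $\epsilon'\to0$ and the additive term is at most $\delta$. ∎
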